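# A Four-Point Proof of Separability in Linear Blind Source Separation

Claude

*Autonomous unpublished manuscript*

Linear blind source separation (BSS) is meaningful because independence determines the mixing matrix up to permutation and scaling, provided that at most one source is gaussian. The usual proofs either invoke a theorem of Darmois-Skitovitch type or differentiate twice, which requires second moments or a smooth density. We give a short proof that does neither. The characteristic function of the sources is evaluated at the four corners of one parallelogram. The resulting identity shows that a source entering two independent outputs is gaussian, and also that it cannot be the only gaussian. Both cases of the separability theorem of Theis (2004) follow from this single computation, with no assumption on moments or densities.

## 1 Introduction

Independent component analysis (ICA) searches for a linear transformation that makes the components of an observed random vector independent. This recovers the hidden sources only if no nontrivial mixture of them is again independent, a property called separability.

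Separability is usually proved in one of two ways. Comon (1994) deduces it from the theorem of Darmois (1953) and Skitovitch (1953). This line of argument needs no moments (Eriksson & Koivunen, 2004), but it is long when written out. The self-contained account of Forré (2026) passes through a theorem of Kagan, Linnik, and Rao (1973), which is proved there with finite differences, Fréchet's functional equation, and Marcinkiewicz's theorem.

Theis (2004, theorem 2) instead uses the fact that the logarithm of a product of one-variable functions has a diagonal Hessian. He treats two cases: finite covariance, by whitening and characteristic functions, and twice continuously differentiable densities. Condensed versions are given by Buchholz, Besserve, and Schölkopf (2022, appendix D) and by Hyvärinen, Khemakhem, and Monti (2023, section 3.2). These also need a twice differentiable density or characteristic function.

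Our proof covers both cases at once. Its closest predecessor is Feller's (1971, sections III.4 and XV.8) treatment of $2\times2$ matrices without zero entries, which extends the characterization of gaussians by Kac (1939) and Bernstein (1941). Feller first excludes zeros, then takes logarithms and applies a mixed difference whose steps cancel in one variable. We borrow this choice of steps. For the sum and difference of two variables, a multiplicative identity of the kind used here appears in Satomi (2026, lemma 4.1). The idea of freezing all source coordinates but one is also used by Theis (2004, lemma 4).

We add two observations. First, if the base point moves along a single source axis and the steps are small, all other sources are evaluated only near the origin. Their zeros are then irrelevant, and the dimension plays no role. Second, the coefficient in the resulting equation is explicit, and it settles the case of a single gaussian source without whitening. The separability statement itself is known; our contribution is the proof.

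Section 2 fixes notation and records the four-point identity. Section 3 states and proves the theorem. Section 4 compares the argument with earlier ones.

## 2 Separated Functions

We use the terminology of Theis (2004).

**Definition 1.** *A function $f:\mathbb R^n\to\mathbb C$ is* separated *if it has the form $f(\mathbf t)=f_1(t_1)\cdots f_n(t_n)$.*

Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$.

**Lemma 1** (Four-point identity). *If $f$ is separated and $i\neq j$, then for all $\mathbf t\in\mathbb R^n$ and $x\in\mathbb R$,*

$$f(\mathbf t+x\mathbf e_i)\,f(\mathbf t-x\mathbf e_j)=f(\mathbf t)\,f(\mathbf t+x\mathbf e_i-x\mathbf e_j).\tag{2.1}$$

**Proof.** Both sides equal $f_i(t_i)f_i(t_i+x)f_j(t_j)f_j(t_j-x)\prod_{k\neq i,j}f_k(t_k)^2$. ∎

A random vector $\mathbf Y$ is called independent if its components are mutually independent. Its characteristic function is $\widehat{\mathbf Y}(\mathbf t):=E\exp(\mathrm i\,\mathbf t^\top\mathbf Y)$. We take only the following textbook facts for granted (Chung, 2001, chapter 6 and theorem 7.6.2):

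- A characteristic function $g$ is continuous, satisfies $g(0)=1$, $|g|\le1$, and $g(-z)=\overline{g(z)}$, and determines the distribution.
- If $\mathbf Y$ is independent, then $\widehat{\mathbf Y}$ is separated, with factors $\widehat Y_k$.
- The function $\exp(\mathrm i\mu z-\sigma^2z^2/2)$, $\mu\in\mathbb R$, is the characteristic function of a *gaussian* variable if $\sigma>0$, and of a *deterministic* (almost surely constant) one if $\sigma=0$.
- A continuous function $g:\mathbb R\to\mathbb C\setminus\{0\}$ with $g(0)=1$ can be written as $g=\exp u$ with $u$ continuous and $u(0)=0$.

## 3 Separability of Linear BSS

Let $\mathbf S$ be an independent $n$-dimensional random vector of sources, and let $\mathbf A=(a_{ik})\in\mathrm{Gl}(n)$ be an invertible real matrix. The $k$th column of $\mathbf A$ describes how $S_k$ enters the outputs $\mathbf{AS}$. We write $\mathbf A\sim\mathbf I$ if $\mathbf A$ is a permutation matrix times an invertible diagonal matrix.

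**Theorem 1** (Separability of linear BSS). *Let $\mathbf A\in\mathrm{Gl}(n)$. Suppose that $\mathbf S$ and $\mathbf{AS}$ are both independent and that at most one component of $\mathbf S$ is gaussian.*

*i. If no component of $\mathbf S$ is deterministic, then $\mathbf A\sim\mathbf I$.*

*ii. In general, there is a matrix $\mathbf A'\sim\mathbf I$ that agrees with $\mathbf A$ in the columns of all nondeterministic components. In particular, $\mathbf{AS}-\mathbf A'\mathbf S$ is deterministic.*

Theorem 2 of Theis (2004) asserts $\mathbf A\sim\mathbf I$ under either of two hypotheses. The first is that the covariance exists and at most one source is gaussian or deterministic. The second is that $\mathbf S$ has a $\mathcal C^2$-density and no gaussian component. A vector with a density has no deterministic component, so part i covers the second hypothesis. It also covers the first, unless a source is deterministic.

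In that remaining case, the literal conclusion $\mathbf A\sim\mathbf I$ is false. For example, with $S_1$ uniformly distributed,

$$\mathbf S=\begin{pmatrix}S_1\\0\end{pmatrix},\qquad \mathbf A=\begin{pmatrix}1&1\\0&1\end{pmatrix}$$

satisfy $\mathbf{AS}=\mathbf S$. Theis's proof accordingly discards deterministic components at the outset, and part ii is the precise form of that convention. It cannot be improved, since changing the column of a deterministic source only translates $\mathbf{AS}$.

**3.1 The Parallelogram in Two Dimensions.** We first show the idea for $n=2$; the general proof does not depend on this section. Suppose that $S_1+aS_2$ and $S_1+bS_2$ are independent, with $a\ne b$, and let $g_k:=\widehat S_k$. In source coordinates, the four points of equation 2.1 can be placed at

$$(z+x,\,ax),\qquad(z-x,\,-bx),\qquad(z,\,0),\qquad(z,\,ax-bx).$$

This gives

$$g_1(z+x)\,g_1(z-x)\cdot g_2(ax)\,g_2(-bx)=g_1(z)^2\cdot g_2(ax-bx).$$

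The factors involving $g_2$ do not depend on $z$, and they are nonzero for small $x$. What remains is an equation for $g_1$ alone, which we now solve.

**3.2 A Difference Equation for Gaussians.**

**Lemma 2.** *Let $g$ be the characteristic function of a real random variable, and let $\varepsilon>0$. Suppose that for each $x$ with $|x|<\varepsilon$ there is a number $c(x)\neq0$ such that*

$$g(z+x)\,g(z-x)=c(x)\,g(z)^2\qquad\text{for all }z\in\mathbb R.\tag{3.1}$$

*Then the variable is gaussian or deterministic. If $c\equiv1$, it is deterministic.*

**Proof.** If $g(z)\ne0$, then by equation 3.1, $g$ has no zero in $(z-\varepsilon,z+\varepsilon)$. Starting from $g(0)=1$, we see that $g$ vanishes nowhere. Write $g=\exp u$ with $u$ continuous and $u(0)=0$.

Let $x=1/m$ for an integer $m>1/\varepsilon$. The second difference $u(z+x)-2u(z)+u(z-x)$ is continuous in $z$ and its exponential is $c(x)$, so it is constant in $z$. Hence on the grid $\frac1m\mathbb Z$, $u$ agrees with a polynomial of degree at most 2. All these grids contain $\mathbb Z$, so the polynomial is the same for every $m$. Their union is dense, so $u(z)=\alpha z^2+\beta z$ on $\mathbb R$.

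From $g(-z)=\overline{g(z)}$, $\alpha$ is real and $\beta$ is imaginary, and $|g|\le1$ gives $\alpha\le0$. Thus the variable is gaussian or deterministic. Finally, $c(x)=\exp(2\alpha x^2)$, so $c\equiv1$ forces $\alpha=0$. ∎

**3.3 Proof of Theorem 1.** Let $g_k:=\widehat S_k$. The characteristic function of $\mathbf{AS}$ is

$$f(\mathbf t)=\prod_k g_k\big((\mathbf A^\top\mathbf t)_k\big),$$

and it is separated because $\mathbf{AS}$ is independent.

Suppose that a nondeterministic source $S_l$ enters two outputs, that is, $a_{il}a_{jl}\neq0$ for some $i\ne j$. Rescaling rows changes neither the hypotheses nor the positions of the zeros of $\mathbf A$, so we may assume $a_{il}=a_{jl}=1$. Given $z\in\mathbb R$, use the invertibility of $\mathbf A$ to choose $\mathbf t$ with $\mathbf A^\top\mathbf t=z\mathbf e_l$. Equation 2.1 then reads

$$g_l(z+x)\,g_l(z-x)\prod_{k\ne l}g_k(a_{ik}x)\,g_k(-a_{jk}x)=g_l(z)^2\prod_{k\neq l}g_k(a_{ik}x-a_{jk}x).$$

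The two products over $k$ do not involve $z$, and they tend to 1 as $x\to0$. So for small $x$, $g_l$ satisfies equation 3.1 with

$$c(x)=\prod_{k\ne l}\frac{g_k(a_{ik}x-a_{jk}x)}{g_k(a_{ik}x)\,g_k(-a_{jk}x)}\neq0.\tag{3.2}$$

By lemma 2, $S_l$ is gaussian.

This applies to every nondeterministic source that enters two outputs, and there is at most one gaussian source. Hence for each $k\neq l$, either $a_{ik}a_{jk}=0$, or $S_k$ is deterministic and $g_k(z)=\exp(\mathrm i\mu_kz)$. In both cases, the $k$th factor in equation 3.2 equals 1. So $c\equiv1$, and by lemma 2, $S_l$ is deterministic, a contradiction.

The column of each nondeterministic source is therefore a multiple of a standard basis vector. Since $\mathbf A$ is invertible, the multiples are nonzero and the basis vectors are distinct. Replacing the other columns by the unused basis vectors gives the matrix $\mathbf A'$ of part ii. If there are no other columns, then $\mathbf A=\mathbf A'\sim\mathbf I$, which is part i. ∎

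## 4 Comparison with Earlier Proofs

For a $\mathcal C^2$-function $f$, the terms of order $x^2$ in equation 2.1 give $f\,\partial_i\partial_jf=(\partial_if)(\partial_jf)$, the equation on which the Hessian proofs rest. Passing to this limit is what creates their regularity hypotheses. Keeping the step finite removes three parts of the argument:

- **The case distinction.** Characteristic functions are always continuous, so finite covariances and smooth densities need not be treated separately.
- **The calculus.** One substitution replaces the computation of the Hessian, and a sequence with constant second differences replaces the differential equation.
- **The whitening.** Theis reduces to an orthogonal matrix in order to find a second gaussian source. Here this is read off from equation 3.2.

The Darmois-Skitovitch route uses only two outputs at a time. It eliminates the sources one by one through repeated differences, obtains a polynomial whose degree bound grows with $n$, and needs Marcinkiewicz's theorem to reduce the degree to 2. With all outputs available, the choice $\mathbf A^\top\mathbf t=z\mathbf e_l$ eliminates the other sources at once, and the degree is at most 2 from the start. The longer route does give more than the theorem considered here: it applies to outputs that are only pairwise independent and to models with more sources than sensors.

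Feller's two-dimensional argument begins by showing that none of the factors has a zero. This fails in the present setting, where an unmixed source may have any distribution. Equation 3.1 is derived without knowing anything about zeros away from the origin, and it then excludes them for the one factor that matters.

## 5 Conclusion

Separability of linear BSS follows from a four-point identity for product functions and the fact that constant second differences characterize quadratics. The proof is the same in every dimension and applies equally to smooth, discrete, and heavy-tailed sources. It depends on linear maps sending parallelograms to parallelograms, so we make no claim about the postnonlinear model, of which Theis (2004) also treats a special case.
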